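\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathop{\bigcirc}}
\newcommand{\F}{\mathop{\Diamond}}
\newcommand{\G}{\mathop{\Box}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\expspace}{\textsc{ExpSpace}}
\newcommand{\eexpspace}{\textsc{2ExpSpace}}
\newcommand{\cut}[2]{\langle #1\rangle_{#2}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\tile}{\mathit{tile}}

\title{Deciding Monitorability of HyperLTL:
A Classification by Quantifier Prefix and Temporal Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Monitorability of HyperLTL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A hyperproperty is monitorable if every finite observation can be extended to
one that establishes or refutes the property. We study HyperLTL over infinite
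traces in the unbounded sequential model, where any number of executions may
be observed. Deciding monitorability in this model has been stated to be
\pspace-complete for alternation-free formulas. We show that this is false:
two universal quantifiers already make the problem undecidable. We then
determine the exact complexity for every quantifier prefix and for bodies in
each of the six classes of the safety--progress hierarchy. For unrestricted
bodies, the problem is \expspace-complete with one quantifier,
$\Sigma^0_1$-complete with two or more quantifiers that are all of the same
kind, and $\Pi^1_1$-complete for every prefix with an alternation. The
\pspace{} bound does hold for universal formulas whose body is a recurrence
property. There are also decidable fragments with alternation. The problem is
\expspace-complete for $\forall^+\exists^+$ formulas with a guarantee body,
and \eexpspace-complete for $\forall^+\exists$ formulas with a safety body,
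which include noninference and generalized noninterference.
\end{abstract}

\section{Introduction}

\emph{Hyperproperties}~\cite{CS10} constrain the set of all executions of a
system. Information flow policies are the standard examples, and the logic
HyperLTL~\cite{CFKMRS14} expresses many of them by placing trace quantifiers
in front of an LTL formula, called the \emph{body}. A monitor sees only
finitely many executions, and only a finite part of each. Before deploying it,
one would like to know whether such an observation can lead to a verdict at
all. This is the \emph{monitorability} problem.

Finkbeiner, Hahn, Stenger, and Tentrup~\cite{FHST17,FHST18} studied this
problem. Their main complexity theorem~\cite[Theorem~2]{FHST18} states that it
is \pspace-complete for alternation-free formulas in the \emph{unbounded
sequential model}, which puts no limit on the number of observed executions.
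The journal version~\cite{FHST19} adds that the problem is undecidable for the
full logic.

In this article, we replace these statements by a complete classification,
given in Table~\ref{tab:main}. It has two parameters: the quantifier prefix,
and the class of the body in the safety--progress hierarchy of Manna and
Pnueli~\cite{MP90}. We use the definitions of~\cite[Section~2.2]{FHST18}, in
which verdicts refer to arbitrary sets of infinite traces. The set of atomic
propositions is part of the input.

\begin{table}[t]
\centering
\caption{Monitorability in the unbounded sequential model. Each class denotes
completeness, and ``always'' means that every formula is monitorable. For
prefixes that begin with $\exists$, exchange $\forall$ with $\exists$, safety
with guarantee, and recurrence with persistence.}
\label{tab:main}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cccc}
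\hline
prefix & safety & guarantee & obligation, & persistence,\\[-2pt]
 & & & recurrence & unrestricted\\
\hline
$\forall$ & always & \pspace & \pspace & \expspace\\
$\forall\forall^+$ & always & \pspace & \pspace & $\Sigma^0_1$\\
$\forall^+\exists$ & \eexpspace & \expspace & $\Pi^1_1$ & $\Pi^1_1$\\
$\forall^+\exists\exists^+$ & $\Sigma^0_1$ & \expspace & $\Pi^1_1$ & $\Pi^1_1$\\
$\geq 2$ alternations & $\Pi^1_1$ & $\Pi^1_1$ & $\Pi^1_1$ & $\Pi^1_1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Alternation-free formulas.}
The classification contradicts the \pspace{} bound of~\cite{FHST18}. That
bound is derived from a test on the bad prefixes of the body. However, an
observation can refute a formula whose body has no bad prefix. Consider
\begin{equation}\label{eq:intro}
\begin{split}
\forall\pi.\forall\pi'.\;&
\big((a_\pi\nleftrightarrow a_{\pi'})\lor(b_\pi\nleftrightarrow b_{\pi'})\big)
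\rightarrow{}\\
&\big((\F\G c_\pi\land\F\G\neg c_{\pi'})\lor
(\F\G\neg c_\pi\land\F\G c_{\pi'})\big).
\end{split}
\end{equation}
Think of the limit value of $c$ as the color of a trace. The formula demands
different colors for traces that initially differ in $a$ or $b$. Any two
finite traces can be continued so that this holds. The three one-letter traces
$\emptyset$, $\{a\}$, and $\{b\}$ cannot, because there are only two colors.
With tiles in place of colors, the same effect makes monitorability
undecidable. A Baire category argument shows that, for universal formulas with
a recurrence body, one trace per quantifier is enough for a verdict whenever a
verdict is possible. For these formulas we recover the \pspace{} bound.

\paragraph{Formulas with alternation.}
Already the prefix $\forall\exists$ with an obligation body makes the problem
$\Pi^1_1$-complete. Many security policies, however, have a simpler body.
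Generalized noninterference,
\[
\forall\pi.\forall\pi'.\exists\pi''.\;
\G(\mathit{low}_\pi=\mathit{low}_{\pi''}\land
\mathit{high}_{\pi'}=\mathit{high}_{\pi''}),
\]
is a $\forall^+\exists$ formula with a safety body, and so is noninference. We
show that monitorability is decidable for this entire fragment, and that a
second existential quantifier makes it undecidable.

\paragraph{Structure of this Article.}
Section~\ref{sec:prelim} gives the definitions and states the main theorem.
Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower}
the lower bounds. Section~\ref{sec:class} combines them and draws a
consequence for the two bounded input models of~\cite{FHST18}.
Section~\ref{sec:conclusion} concludes.

\paragraph{Related Work.}
Monitorability goes back to Pnueli and Zaks~\cite{PZ06}. Agrawal and
Bonakdarpour~\cite{AB16} lifted it to hyperproperties and identified
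monitorable syntactic fragments. Stucki et al.~\cite{SSSB19} characterized the
monitorable formulas $\forall\pi.\exists\pi'.\G\beta$ with propositional
$\beta$. Our procedure for $\forall^+\exists$ covers all safety bodies.
Chalupa et al.~\cite{CHC25} study monitorability for a logic that also
quantifies over constructed traces.

Deciding whether an LTL formula has a bad prefix is
\expspace-complete~\cite{DMW15,KV15}. The entry for one quantifier and
unrestricted bodies follows easily from this, and our exponential-space
reductions reuse the idea of letting the suffix of a trace point at an error
in its prefix. The entries ``always'' reflect the familiar monitorability of
hypersafety~\cite{AB16,CS10}.

HyperLTL satisfiability is decidable for $\exists^*\forall^*$
formulas~\cite{FH16} and $\Sigma^1_1$-complete in general, which Fortin et
al.~\cite{FKTZ21} proved with tilings. Beutner et al.~\cite{BCFHK22} analyzed
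satisfiability according to the temporal class of the body. We use their
encoding of counters, including an auxiliary decreasing counter. Their
classification does not carry over to our problem, where \emph{every}
observation has to be extended to a model.

\section{Monitorability of HyperLTL}\label{sec:prelim}

Let $\ap$ be a finite set of atomic propositions and $\Sigma=2^{\ap}$. A
\emph{trace} is an element of $\Sigma^\omega$, with positions numbered from
$0$. An \emph{observation} is a finite subset of $\Sigma^*$. A set $T$ of
finite or infinite words \emph{extends} an observation $U$, written
$U\preceq T$, if every $u\in U$ is a prefix of some $t\in T$. We write
$[k]=\{1,\dots,k\}$.

We equip $\Sigma^\omega$ with the Cantor topology, whose basic open sets are
the sets $u\Sigma^\omega$. Its finite and countable powers are compact
metrizable spaces. A $G_\delta$ set is a countable intersection of open sets,
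and an $F_\sigma$ set is a countable union of closed sets. By Baire's theorem,
a countable intersection of dense $G_\delta$ sets in such a space is dense.

\subsection{HyperLTL}

A HyperLTL formula has the form $\varphi=Q_1\pi_1\dots Q_k\pi_k.\,\psi$ with
$k\geq1$ and $Q_i\in\{\forall,\exists\}$. The word $Q_1\cdots Q_k$ is its
\emph{prefix}. The body $\psi$ is built from atoms $a_{\pi_i}$, where
$a\in\ap$, with the Boolean connectives and the operators $\X$ (next) and $\U$
(until). The operators $\F$ and $\G$ are the usual abbreviations.

We identify a $k$-tuple of traces with a word over $\Sigma^k$. Read as an LTL
formula, the body then defines a set
$\lang(\psi)\subseteq(\Sigma^\omega)^k$. A set $T\subseteq\Sigma^\omega$ is a
\emph{model} of $\varphi$, written $T\vDash\varphi$, if
\[
Q_1t_1\in T\dots Q_kt_k\in T.\;(t_1,\dots,t_k)\in\lang(\psi).
\]
The formula $\neg\varphi$ has the dual prefix and the body $\neg\psi$.

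Following~\cite{MP90}, we call $\psi$ a \emph{safety} body if $\lang(\psi)$ is
closed, a \emph{guarantee} body if it is open, an \emph{obligation} body if it
is a Boolean combination of open sets, a \emph{recurrence} body if it is
$G_\delta$, and a \emph{persistence} body if it is $F_\sigma$. Obligation
contains safety and guarantee, and is contained in both recurrence and
persistence. The sixth class, reactivity, imposes no restriction.

We use the following standard facts. LTL satisfiability is in
\pspace~\cite{SC85}. An LTL formula can be translated into a nondeterministic
B\"uchi automaton of exponential size~\cite{VW94}. A B\"uchi automaton has a
complement of exponential size that can be explored in polynomial space, so
its universality is in \pspace~\cite{SVW87}. Whether its language is dense is
also in \pspace~\cite[Proposition~5]{DMW15}.

\subsection{Monitorability}

An observation $U$ is \emph{good} for $\varphi$ if every set of traces that
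extends $U$ is a model of $\varphi$, and \emph{bad} if none is. The formula is
\emph{monitorable} (in the unbounded sequential model) if every observation
$U$ is extended by an observation $V$ that is good or
bad.\footnote{In~\cite{FHST18}, the condition $U\preceq V$ is printed as the
premise of an implication. Taking $U=\emptyset$ shows that the printed
condition holds exactly if some observation is good or bad. By
Lemma~\ref{lem:basic}, the two readings are equivalent.}
It is \emph{hyperlive}~\cite{CS10} if it has no bad observation.

\begin{lemma}\label{lem:basic}
Let $\varphi$ be a HyperLTL formula.
\begin{enumerate}
\item $\varphi$ is monitorable if, and only if, some observation is good or
bad.
\item If $\Sigma^\omega\nvDash\varphi$, then $\varphi$ is monitorable if, and
only if, it is not hyperlive.
\item $\varphi$ is hyperlive if, and only if, none of the observations
$\Sigma^n$ is bad. If $\Sigma^n$ is bad, then so is $\Sigma^{n+1}$.
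\item Negating $\varphi$ or inserting quantifiers for unused variables does
not affect monitorability.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\preceq$ is transitive, extensions of good observations are good, and
extensions of bad observations are bad. If $V$ is good or bad, then so is
$U\cup V$, which extends $U$. This gives~(1). The set $\Sigma^\omega$ extends
every observation, so in~(2) no observation is good. Item~(3) holds because
$\Sigma^n$ extends every observation whose words have length at most $n$.
For~(4), negation exchanges good and bad observations. Unused quantifiers do
not change the truth value on nonempty sets, and the observation in~(1) can be
taken nonempty.\qed
\end{proof}

\begin{example}
According to \cite[Theorem~1]{FHST18}, a universal formula with a non-valid
body is monitorable only if every finite word extends to a bad prefix of the
body. The formula $\forall\pi.\,a_\pi$ is a counterexample. The word $\{a\}$
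has no such extension, but the monitor can still observe a \emph{new} trace
that begins without $a$. Formula~\eqref{eq:intro} shows that even the
existence of one bad prefix is not necessary.
\end{example}

\begin{theorem}\label{thm:main}
Deciding whether a HyperLTL formula is monitorable in the unbounded sequential
model has the complexity given in Table~\ref{tab:main}. Each upper bound holds
when the prefix is part of the input and the body is promised to be in the
given class. Each lower bound holds for every fixed prefix of the row.
\end{theorem}

All reductions are many-one and produce only bodies of the stated class. Those
for the space classes run in polynomial time.

\section{Deciding Monitorability}\label{sec:upper}

We first characterize hyperliveness for the lower temporal classes, and then
turn the characterizations into algorithms.

\subsection{Characterizations}

\begin{lemma}\label{lem:safety}
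A formula $\varphi$ with a safety body is hyperlive if, and only if,
$\Sigma^\omega\vDash\varphi$.
\end{lemma}
\begin{proof}
If $\Sigma^\omega\vDash\varphi$, then no observation is bad. Conversely,
choose for each $n$ a model $T_n$ that extends $\Sigma^n$. Let $\varphi_i$ be
$\varphi$ without its first $i$ quantifiers. We prove the following by
downward induction on $i$. Suppose that $I\subseteq\mathbb N$ is infinite,
that $\bar t_n\in T_n^i$ satisfies $\varphi_i$ in $T_n$ for each $n\in I$, and
that these tuples converge to $\bar t$. Then $\bar t$ satisfies $\varphi_i$ in
$\Sigma^\omega$.

For $i=k$, this holds because $\lang(\psi)$ is closed. If $Q_{i+1}=\exists$,
choose witnesses $s_n\in T_n$. By compactness they converge, along an infinite
subset of $I$, to some $s$. By induction, $(\bar t,s)$ satisfies
$\varphi_{i+1}$ in $\Sigma^\omega$. If $Q_{i+1}=\forall$, let $s$ be any trace
and choose $s_n\in T_n$ with the same first $n$ letters as $s$. Then
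$(\bar t_n,s_n)$ satisfies $\varphi_{i+1}$ in $T_n$ and converges to
$(\bar t,s)$, so the induction hypothesis applies again. The case $i=0$ is the
claim.\qed
\end{proof}

For $R\subseteq(\Sigma^\omega)^k$ and $f\colon[k]\to[k]$, let
\[
R_f=\{(t_1,\dots,t_k)\mid(t_{f(1)},\dots,t_{f(k)})\in R\}.
\]
These sets account for different variables being bound to the same trace. The
next proof uses the category argument familiar from Mycielski's
theorem~\cite{Myc64}.

\begin{lemma}\label{lem:baire}
Let $\varphi$ have the prefix $\forall^k\exists^l$ and the body $\psi$, and
let $R$ be the projection of $\lang(\psi)$ to the first $k$ components. Assume
that $\psi$ is a guarantee body, or that $l=0$ and $\psi$ is a recurrence
body. If all sets $R_f$ are dense, then $\varphi$ is hyperlive. Otherwise, it
has a bad observation with at most $k$ elements.
\end{lemma}
\begin{proof}
Suppose that $R_f$ is disjoint from
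$u_1\Sigma^\omega\times\dots\times u_k\Sigma^\omega$. A model extending
$\{u_1,\dots,u_k\}$ would contain traces $t_i\in u_i\Sigma^\omega$, and these
would satisfy $(t_{f(1)},\dots,t_{f(k)})\in R$. Hence $\{u_1,\dots,u_k\}$ is
bad.

Now let all $R_f$ be dense. Projections of open sets are open, so under either
assumption $R$ and all $R_f$ are $G_\delta$. Consider the following countably
many conditions on a sequence
$(t_j)_{j\in\mathbb N}\in(\Sigma^\omega)^{\mathbb N}$:
\begin{itemize}
\item for each $u\in\Sigma^*$: some $t_j$ begins with $u$;
\item for each $g\colon[k]\to\mathbb N$: $(t_{g(1)},\dots,t_{g(k)})\in R$.
\end{itemize}
A condition of the first kind defines a dense open set. For the second kind,
write $g=h\circ f$ with $f\colon[k]\to[k]$ and an injective
$h\colon[k]\to\mathbb N$. The condition says that
$(t_{h(1)},\dots,t_{h(k)})\in R_f$. Since $h$ is injective, this defines a
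dense $G_\delta$ set. By Baire's theorem, some sequence meets all conditions.
Its set $T$ of members extends every observation and satisfies
$T^k\subseteq R$.

If $l=0$, then $T$ is a model. If $\psi$ is a guarantee body, the witnesses
for a tuple in $T^k$ form a nonempty open subset of $(\Sigma^\omega)^l$. This
subset meets the dense set $T^l$, so $T$ is again a model.\qed
\end{proof}

A $G_\delta$ set is dense exactly if it is comeager, so the next lemma also
follows from known results on fair correctness~\cite{VV06}. We give a direct
proof.

\begin{lemma}\label{lem:dense}
For LTL formulas $\theta$ whose language is $G_\delta$, density of
$\lang(\theta)$ can be decided in polynomial space.
\end{lemma}
\begin{proof}
We claim that $\lang(\theta)$ is dense exactly if there is an infinite word
$w$ with $uw\in\lang(\theta)$ for all finite words $u$. Such a word clearly
gives density. Conversely, if $\lang(\theta)$ is dense, then each set
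$\{w\mid uw\in\lang(\theta)\}$ is a dense $G_\delta$ set, and Baire's theorem
gives a word in all of them.

The \emph{type} of $w$ is the set of subformulas of $\theta$ that hold in $w$.
For a letter $\sigma$, the type of $\sigma w$ is computed in polynomial time
from $\sigma$ and the type of $w$, by the expansion laws for $\X$ and $\U$.
This defines a graph on sets of subformulas. By the claim, $\lang(\theta)$ is
dense exactly if some set is the type of a word and reaches only sets that
contain $\theta$. We enumerate all sets. The first test is an LTL
satisfiability test, and the second is a reachability test in a graph of
exponential size. Both need polynomial space.\qed
\end{proof}

\subsection{Decision Procedures}

\begin{theorem}\label{thm:universal}
Universal formulas with a safety body are always monitorable. Monitorability
of universal formulas is in \pspace{} for recurrence bodies, and in
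\expspace{} for one quantifier and arbitrary bodies.
\end{theorem}
\begin{proof}
Let $\varphi=\forall\pi_1\dots\forall\pi_k.\,\psi$. If $\psi$ is valid, which
can be tested in polynomial space, every observation is good. Otherwise
$\Sigma^\omega\nvDash\varphi$, and by Lemma~\ref{lem:basic} the formula is
monitorable exactly if it is not hyperlive. For a safety body this is always
so, by Lemma~\ref{lem:safety}.

For a recurrence body we use Lemma~\ref{lem:baire}. The set $R_f$ is defined
by the formula obtained from $\psi$ by replacing each $\pi_i$ with
$\pi_{f(i)}$. We enumerate the maps $f$ and apply Lemma~\ref{lem:dense} to
each.

For $k=1$, the models are the subsets of $\lang(\psi)$. Hence $\varphi$ is
hyperlive exactly if $\lang(\psi)$ is dense. We test this on a B\"uchi
automaton of exponential size.\qed
\end{proof}

\begin{theorem}\label{thm:guarantee}
Monitorability of $\forall^+\exists^+$ formulas with a guarantee body is in
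\expspace.
\end{theorem}
\begin{proof}
Let $R$ be as in Lemma~\ref{lem:baire}. The sets $R$ and $R_f$ are projections
of LTL languages, so they have B\"uchi automata of exponential size. If
$R=(\Sigma^\omega)^k$, then $\Sigma^\omega\nvDash\neg\varphi$. Since
$\neg\varphi$ has a safety body, it has a bad observation by
Lemma~\ref{lem:safety}, and $\varphi$ is monitorable. Otherwise
$\Sigma^\omega\nvDash\varphi$. By Lemmas~\ref{lem:basic} and~\ref{lem:baire},
$\varphi$ is then monitorable exactly if some $R_f$ is not dense. All these
tests need exponential space.\qed
\end{proof}

\begin{lemma}\label{lem:ea}
Hyperliveness of $\exists^+\forall$ formulas is in \eexpspace.
\end{lemma}
\begin{proof}
Let the formula be $\exists\pi_1\dots\exists\pi_k.\forall\pi'.\,\chi$. Let
$E(n,\bar t,s)$ say that some trace $t'$ with the same first $n$ letters as
$s$ satisfies $(\bar t,t')\in\lang(\chi)$. With all quantifiers ranging over
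$\Sigma^\omega$, define
\[
P(n)\;:\Longleftrightarrow\;\exists\bar t.\;
\Big(\bigwedge_{i\in[k]}(\bar t,t_i)\in\lang(\chi)\Big)
\land\forall s.\,E(n,\bar t,s).
\]
If a model extends $\Sigma^n$, its witnesses $\bar t$ show $P(n)$. Conversely,
if $P(n)$ holds, then $t_1,\dots,t_k$ together with one trace $t'$ for each
word in $\Sigma^n$ form such a model. By Lemma~\ref{lem:basic}, $P$ is
downward closed, and the formula is hyperlive exactly if $P(n)$ holds for all
$n$.

Encode $n$ by the word $1^n0^\omega$. Then $E$ has a B\"uchi automaton of
exponential size. Complementing it and projecting away $s$ gives an automaton
of doubly exponential size for $\exists s.\,\neg E$, which we write down. We
complement again, intersect with an automaton for the first conjunct, and
project away $\bar t$. The resulting automaton $\mathcal B$ accepts
$1^n0^\omega$ exactly if $P(n)$ holds. It has at most $m$ states for a triply
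exponential number $m$, and it can be explored in doubly exponential space.

If $\mathcal B$ accepts $1^m0^\omega$, a state repeats while it reads $1^m$.
By pumping, $P(n)$ then holds for infinitely many $n$, and hence for all $n$.
It therefore suffices to test $P(m)$. We guess an accepting lasso-shaped run
step by step, counting to $m$ in binary. Savitch's theorem gives the
bound.\qed
\end{proof}

\begin{theorem}\label{thm:aesafety}
Monitorability of $\forall^+\exists$ formulas with a safety body is in
\eexpspace.
\end{theorem}
\begin{proof}
Whether $\Sigma^\omega\vDash\varphi$ is a universality test for an automaton
of exponential size. If it fails, $\varphi$ is monitorable by
Lemma~\ref{lem:safety}. Otherwise, by Lemma~\ref{lem:basic}, $\varphi$ is
monitorable exactly if $\neg\varphi$ is not hyperlive. Now apply
Lemma~\ref{lem:ea}.\qed
\end{proof}

\begin{theorem}\label{thm:general}
Monitorability is in $\Pi^1_1$. It is in $\Sigma^0_1$ for universal formulas,
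and for $\forall^+\exists^+$ formulas with a safety body.
\end{theorem}
\begin{proof}
For a nonempty observation $U$, the condition $U\preceq T$ is expressed by an
existential formula $\varphi_U$ with one quantifier per element of $U$. Thus
$U$ is bad exactly if $\varphi_U\land\varphi$ is unsatisfiable, and good
exactly if $\varphi_U\land\neg\varphi$ is unsatisfiable. Unsatisfiability is
in $\Pi^1_1$~\cite{FKTZ21}, and $\Pi^1_1$ is closed under disjunction and
number quantification. This proves the first claim.

If $\varphi$ is an $\exists^*\forall^*$ formula, then $\varphi_U\land\varphi$
has a prenex form of the same kind, and its satisfiability is
decidable~\cite{FH16}. For such formulas, having a bad observation is
therefore in $\Sigma^0_1$. A universal formula and its negation are both of
this kind. For a $\forall^+\exists^+$ formula with a safety body, the argument
of Theorem~\ref{thm:aesafety} reduces the problem to the existence of a bad
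observation for the $\exists^+\forall^+$ formula $\neg\varphi$.\qed
\end{proof}

\section{Hardness of Monitorability}\label{sec:lower}

Every formula constructed in this section is false in $\Sigma^\omega$. By
Lemma~\ref{lem:basic}, it is monitorable exactly if it has a bad observation.

The reductions share two devices. The first compares numbers that are encoded
by first occurrences. For atoms $p$ and $q$, let
\[
\eq(p,q)=(\neg p\land\neg q)\U(p\land q),\qquad
\inc(p,q)=(\neg p\land\neg q)\U(p\land\neg q\land\X q).
\]
Both formulas require that $p$ and $q$ occur. The formula $\eq$ says that
their first occurrences coincide, and $\inc$ says that the first $q$ comes one
step after the first $p$.

The second device evaluates a formula on a finite word. On nonempty finite
words, $\X\alpha$ is false at the last position, and $\F\G\alpha$ says that
$\alpha$ holds at the last position. Let $e$ be a distinguished proposition.
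The translation $\alpha\mapsto\alpha^\pi$ preserves atoms and Boolean
connectives and sets
\[
(\X\alpha)^\pi=\neg e_\pi\land\X\alpha^\pi,\qquad
(\alpha\U\beta)^\pi=(\alpha^\pi\land\neg e_\pi)\U\beta^\pi.
\]
Let $\cut{\alpha}{\pi}=\F e_\pi\land\alpha^\pi$. By induction on $\alpha$,
this formula holds exactly if $e$ occurs on $\pi$ and $\alpha$ holds on the
finite word obtained by cutting \emph{all} traces after the first $e$ on
$\pi$. It has linear size and defines an open set.

\subsection{Undecidability with Two Quantifiers}

\begin{theorem}\label{thm:tiling}
Monitorability is $\Sigma^0_1$-hard for $\forall\forall$ formulas with a
persistence body, and for $\exists\forall\forall$ formulas with a guarantee
body.
\end{theorem}
\begin{proof}
A tiling system consists of a finite set $D$ and relations
$E_h,E_v\subseteq D^2$. A tiling is a map $g\colon\mathbb N^2\to D$ with
$(g(i,j),g(i+1,j))\in E_h$ and $(g(i,j),g(i,j+1))\in E_v$ for all $i,j$. The
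nonexistence of a tiling is $\Sigma^0_1$-complete~\cite{Ber66}. By K\"onig's
lemma, a tiling exists exactly if every finite square can be tiled.

Let $\ap=D\cup\{x,y,e\}$. A word has the \emph{coordinates} $(i,j)$ if its
first $x$ is at position $i$ and its first $y$ is at position $j$. Let
$\tile_d(\pi)=\F\G(d_\pi\land\bigwedge_{d'\in D\setminus\{d\}}\neg d'_\pi)$,
and let $\psi$ be the conjunction of
\begin{align*}
\inc(x_\pi,x_{\pi'})\land\eq(y_\pi,y_{\pi'})&\;\rightarrow
\bigvee_{(d,d')\in E_h}\tile_d(\pi)\land\tile_{d'}(\pi'),\\
\eq(x_\pi,x_{\pi'})\land\inc(y_\pi,y_{\pi'})&\;\rightarrow
\bigvee_{(d,d')\in E_v}\tile_d(\pi)\land\tile_{d'}(\pi').
\end{align*}
The premises are open and the conclusions are $F_\sigma$, so $\psi$ is a
persistence body. The two formulas are
\[
\forall\pi.\forall\pi'.\;\psi\qquad\text{and}\qquad
\exists\pi_0.\forall\pi.\forall\pi'.\;
\cut{\F x_\pi\land\F y_\pi\land\psi}{\pi_0}.
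\]
The first reads the tile of a trace in the limit. The second reads it at the
position of the first $e$ on $\pi_0$. Both are false in $\Sigma^\omega$: the
first because of traces with adjacent coordinates and no tile, the second
because of $\emptyset^\omega$.

Suppose that a tiling $g$ exists, and let $N\in\mathbb N$. For each
$u\in\Sigma^N$, the word $u\{x,y\}$ has some coordinates $(i,j)$. Let
\[
t_u=u\,\{x,y\}\,\{e,g(i,j)\}^\omega .
\]
The set of all $t_u$ extends $\Sigma^N$ and is a model of the first formula.
It is also a model of the second, with the witness $t_{\emptyset^N}$, whose
first $e$ is at position $N+1$. Hence both formulas are hyperlive.

Suppose that no tiling exists. Choose $n\geq2$ such that the $n\times n$
square cannot be tiled. For $i,j<n$, let $u_{ij}$ be a word of length $n$ with
coordinates $(i,j)$. Assume that a model of one of the formulas contains an
extension $t_{ij}$ of every $u_{ij}$. For the second formula, fix a witness
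for $\pi_0$. The conjunct $\F x_\pi\land\F y_\pi$ ensures that the cut
preserves the coordinates of all $t_{ij}$. In both cases every $t_{ij}$ has a
horizontal neighbor, so $\psi$ forces it to have a tile, which is unique. By
$\psi$, these tiles form a tiling of the square, a contradiction. Hence
$\{u_{ij}\mid i,j<n\}$ is bad for both formulas.\qed
\end{proof}

The body $\psi$ holds whenever $\pi$ and $\pi'$ are the same trace, and
conjoining it with its mirror image does not change the models. The problem
thus remains undecidable for formulas that are reflexive and symmetric in the
sense of~\cite{FHST18}. The bound of $k$ traces in Lemma~\ref{lem:baire} also
has no analogue for persistence bodies.

\begin{corollary}
For monitorable $\forall\forall$ formulas with a persistence body, the least
number of elements of a good or bad observation is not bounded by any
computable function of the formula size.
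\end{corollary}
\begin{proof}
Models of universal formulas are closed under subsets. So, for $m\geq1$, the
formula $\forall\pi.\forall\pi'.\,\psi(\pi,\pi')$ has a bad observation with
at most $m$ elements exactly if the language of
$\bigwedge_{i,j\in[m]}\psi(\pi_i,\pi_j)$ is not dense. This is decidable. A
computable bound would therefore decide monitorability of the formulas in
Theorem~\ref{thm:tiling}, which have no good observations.\qed
\end{proof}

\subsection{Analytical Hardness}

\begin{lemma}\label{lem:path}
The following problem is $\Pi^1_1$-hard: given a guarantee body
$\rho(\pi,\pi')$, decide that there is no infinite \emph{$\rho$-path}, i.e.,
no sequence of traces $s_0,s_1,\dots$ with $(s_i,s_{i+1})\in\lang(\rho)$ for
all $i$.
\end{lemma}
\begin{proof}
For a deterministic counter machine with counters $v_1,\dots,v_d$, write
$m\succ m'$ if the machine halts when started with the counter values
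$(m,m',0,\dots,0)$. Well-foundedness of recursive trees is
$\Pi^1_1$-complete~\cite{Rog67}, and the parent--child relation of such a tree
can be given effectively in this form. Hence it is $\Pi^1_1$-hard to decide
that there is no infinite chain $m_0\succ m_1\succ\cdots$.

Define a graph whose vertices are tuples
$(\ell,v_1,\dots,v_d,\mathit{arg},\mathit{fuel})$ of an instruction label and
$d+2$ natural numbers. There are two kinds of edges, where primes denote the
components of the target.
\begin{itemize}
\item \emph{Step:} $\ell$ is not halting, $(\ell',\bar v')$ is the successor
configuration of $(\ell,\bar v)$, $\mathit{arg}'=\mathit{arg}$, and
$\mathit{fuel}'+1=\mathit{fuel}$.
\item \emph{Restart:} $\ell$ is halting, $\ell'$ is initial, and
$\bar v'=(\mathit{arg},\mathit{arg}',0,\dots,0)$. The values $\mathit{arg}'$
and $\mathit{fuel}'$ are arbitrary.
\end{itemize}
Steps consume fuel, so an infinite path contains infinitely many restarts.
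Each restart then begins a halting computation on
$(\mathit{arg},\mathit{arg}')$, so the values of $\mathit{arg}$ chosen at the
restarts form an infinite chain. Conversely, an infinite chain gives an
infinite path if enough fuel is chosen at each restart.

We use one proposition for each label and each numeric component. A trace
encodes a vertex if its first letter contains exactly one label and every
numeric proposition occurs. The value of a component is the position of its
first occurrence. Tests for zero are literals, and the other constraints on an
edge are instances of $\eq$ and $\inc$. So there is a formula $\rho$ saying
that $\pi$ and $\pi'$ encode the source and the target of an edge. It is a
positive Boolean combination of literals, formulas $\F p$ with an atom $p$,
and instances of $\eq$ and $\inc$. Hence it is a guarantee body.\qed
\end{proof}

To use this lemma, we have to place the path behind an arbitrary observation,
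at an offset on which all traces of the path agree.

\begin{theorem}\label{thm:pi}
Monitorability is $\Pi^1_1$-hard for $\forall\exists$ formulas with an
obligation body, and for both $\exists\forall\exists$ and
$\forall\exists\forall$ formulas with a guarantee body.
\end{theorem}
\begin{proof}
Let $\rho(\pi,\pi')$ be the formula constructed in Lemma~\ref{lem:path}, let
$e$ and $z$ be fresh propositions, and let
$\zeta=(z_\pi\leftrightarrow z_{\pi'})$. Consider
\begin{align}
&\forall\pi.\exists\pi'.\;
\big(\zeta\U(\neg\zeta\land e_\pi\land e_{\pi'}\land\rho)\big)\land
\neg\big(\zeta\U(\neg\zeta\land\X\F(e_\pi\lor e_{\pi'}))\big),
\label{eq:ae}\\
&\exists\pi_0.\forall\pi.\exists\pi'.\;
\neg e_{\pi_0}\U(e_{\pi_0}\land\rho),\label{eq:eae}\\
&\forall\pi.\exists\pi'.\forall\pi''.\;
(\neg e_{\pi'}\U e_{\pi''})\land\big(\neg e_{\pi'}\U(e_{\pi'}\land\rho)\big).
\label{eq:aea}
\end{align}
The body of~\eqref{eq:ae} is the intersection of an open and a closed set. The
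other two bodies are open. No suffix of $\emptyset^\omega$ encodes a vertex,
so all three formulas are false in $\Sigma^\omega$.

Suppose that one of them has a nonempty model $T$. For~\eqref{eq:eae}, fix a
witness for $\pi_0$. Start with any $t_0\in T$, and let $t_{i+1}$ be a witness
for $\pi'$ when $\pi$ is $t_i$. Then $\rho$ holds for $(t_i,t_{i+1})$ at a
position $N_i$, which is determined as follows.
\begin{itemize}
\item In~\eqref{eq:ae}, it is the position of the last $e$ on both $t_i$ and
$t_{i+1}$.
\item In~\eqref{eq:eae}, it is the position of the first $e$ on the witness
for $\pi_0$.
\item In~\eqref{eq:aea}, it is the position of the first $e$ on $t_{i+1}$. By
the first conjunct, this is the largest position of a first $e$ among all
traces in $T$.
\end{itemize}
In each case $N_i$ does not depend on $i$. The suffixes of the traces $t_i$
from this position form an infinite $\rho$-path. So if there is no such path,
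every nonempty observation is bad.

Conversely, let $s_0,s_1,\dots$ be an infinite $\rho$-path. We may assume that
$e$ and $z$ do not occur in it. Obtain $s_i^0$ from $s_i$ by adding $e$ to the
first letter, and $s_i^1$ by adding both $e$ and $z$. For $N\in\mathbb N$, let
\[
T=\{u\,s_i^b\mid u\in\Sigma^N,\ i\in\mathbb N,\ b\in\{0,1\}\}.
\]
This set extends $\Sigma^N$, and it is a model of all three formulas. Indeed,
let $\pi$ be $u\,s_i^b$. In~\eqref{eq:ae}, choose $u\,s_{i+1}^{1-b}$ for
$\pi'$. In~\eqref{eq:eae} and~\eqref{eq:aea}, choose $\emptyset^Ns_{i+1}^0$
for $\pi'$. In~\eqref{eq:eae}, the witness for $\pi_0$ is $\emptyset^Ns_0^0$.
Hence the formulas are hyperlive.\qed
\end{proof}

\subsection{Hardness of the Decidable Fragments}

\begin{theorem}\label{thm:pspace}
Monitorability is \pspace-hard for $\forall$ formulas with a guarantee body.
\end{theorem}
\begin{proof}
Satisfiability of LTL over finite words is \pspace-complete~\cite{DV13}. Given
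a formula $\theta$ without $e$, index its atoms by $\pi$ and take
$\forall\pi.\,\F\cut{\theta}{\pi}$. The body is open and fails on
$\emptyset^\omega$. If $\theta$ is unsatisfiable, every nonempty observation
is bad. Otherwise, every finite word can be followed by a finite model of
$\theta$ with $e$ added to its last letter. The body is then dense, and the
formula is hyperlive.\qed
\end{proof}

The remaining reductions use a deterministic one-tape Turing machine $M$ that
halts on all inputs. Fix an input $w$ and a number $W\geq2$ that exceeds the
space used on $w$. Write the run as an infinite word
$g_0g_1\cdots=\#C_0\#C_1\cdots$ over the alphabet $\Gamma$ of tape symbols,
state--symbol pairs, and $\#$. Each $\#C_i$ is padded with blanks to length
$W$, and the halting configuration is repeated forever. As usual, there is a
function $\delta\colon\Gamma^3\to\Gamma$, depending only on $M$, with
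$g_{i+W+1}=\delta(g_i,g_{i+1},g_{i+2})$ for all $i$.

A \emph{candidate} is a word $h_0\cdots h_m$ over $\Gamma$ that begins with
$\#C_0\#$ and contains an accepting state but no rejecting state. It has an
\emph{error at $i$} if $i+W+1\leq m$ and
$h_{i+W+1}\neq\delta(h_i,h_{i+1},h_{i+2})$.

\begin{lemma}\label{lem:candidate}
If $M$ accepts $w$, some candidate has no error. If $M$ rejects $w$, there is
a number $K$ such that every candidate has an error at some $i\leq K$.
\end{lemma}
\begin{proof}
In the first case, take a long prefix of the run. In the second, let $g_K$
contain a rejecting state. A candidate is not a prefix of the run, because it
contains an accepting state. If it has a position $K$, it differs from the run
there. So the first position $j$ at which it differs from the run satisfies
$W+1\leq j\leq K$, and there is an error at $j-W-1$.\qed
\end{proof}

Below, each symbol of $\Gamma$ is a proposition. Propositions $c_1,\dots,c_n$
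encode the \emph{index} of a letter in binary, and $r_1,\dots,r_n$ encode a
number called the \emph{reference}. On a finite word, the formula
\[
A=\bigwedge_{j\in[n]}\big((c_j)_\pi\leftrightarrow\F\G(r_j)_{\pi'}\big)
\]
says that the current index on $\pi$ equals the reference in the last letter
of $\pi'$.

\begin{theorem}\label{thm:expspace}
Monitorability is \expspace-hard for $\forall\exists$ formulas with a
guarantee body, and for $\forall$ formulas with a persistence body.
\end{theorem}
\begin{proof}
Let $M$ decide an \expspace-complete language, and let $W=2^n$ with $n$
polynomial in $|w|$. Let $\mathit{cand}$ say, of a finite word, that the
indices on $\pi$ count modulo $W$ starting from $0$, that every letter of
$\pi$ carries exactly one symbol, and that these symbols form a candidate.
This takes a formula of polynomial size, since the blanks of $C_0$ extend up
to the next letter with index $0$. Let
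\begin{align*}
\mathit{err}=\F\Big(A\land\bigvee_{\gamma,\gamma',\gamma''\in\Gamma}\big(
&\gamma_\pi\land\X\gamma'_\pi\land\X\X\gamma''_\pi\land{}\\[-6pt]
&\X(\neg A\U(A\land\X\neg\delta(\gamma,\gamma',\gamma'')_\pi))\big)\Big).
\end{align*}
Given $\mathit{cand}$, this says that there is an error at a position
congruent to the reference modulo $W$. Let
$\psi=\cut{\neg\mathit{cand}\lor\mathit{err}}{\pi}$. This formula depends on
$\pi'$ only through the reference. For $\nu<W$, let $O_\nu$ be the set of
traces $\pi$ that satisfy $\psi$ when the reference is $\nu$. Membership in
$O_\nu$ requires an occurrence of $e$ and depends only on the letters up to
the first one. In particular, $O_\nu$ is open.

The first formula is $\forall\pi.\exists\pi'.\,\psi$. The second is
\[
\forall\pi.\;\psi'\land
\bigwedge_{j\in[n]}\big(\F\G(r_j)_\pi\lor\F\G\neg(r_j)_\pi\big),
\]
where $\psi'$ arises from the already translated formula $\psi$ by replacing
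each atom $(r_j)_{\pi'}$ with $\F\G(r_j)_\pi$. Its body says that the
reference on $\pi$ is eventually constant, with a value $\nu$ such that $\pi$
is in $O_\nu$. This is an $F_\sigma$ set. Neither formula has a model that
contains $\emptyset^\omega$.

If $M$ accepts, encode a candidate without errors as a word $u$ that has $e$
exactly in its last letter. No extension of $u$ is in any $O_\nu$, so $\{u\}$
is bad for both formulas. If $M$ rejects, then by Lemma~\ref{lem:candidate}
every trace containing $e$ is in some $O_\nu$. The set of all such traces is
then a model of the first formula, and it extends every observation. For the
second formula, any finite word can be continued with $\{e\}$ and then with a
suitable reference forever, so its body is dense. Both formulas are thus
hyperlive.\qed
\end{proof}

In the last reduction, the existential trace proposes a computation. Each
observed word challenges it at two positions, and the continuation of that
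word answers the challenge. Positions are compared with nested counters, a
technique used for quantified temporal logic in~\cite{SVW87}.

\begin{theorem}\label{thm:eexpspace}
Monitorability is \eexpspace-hard for $\exists\forall$ formulas with a
guarantee body.
\end{theorem}
\begin{proof}
Let $M$ decide a \eexpspace-complete language, and let $W=2^{2^n}$ with
$n\geq1$ polynomial in $|w|$. We use three further propositions $a$, $p$, and
$q$. A \emph{block} consists of $2^n$ letters with the indices
$0,\dots,2^n-1$, all of which carry the same single symbol. Its \emph{address}
is the number below $W$ given by its values of $a$, most significant bit
first. Blocks are numbered from $0$, and $h_i$ denotes the symbol of block
$i$. The two \emph{marks} are the positions of the first $p$ and the first $q$
on $\pi'$. Consider the following conditions on a finite word, where blocks
are always read on $\pi$.
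\begin{description}
\item[$S$:] The trace $\pi$ consists of blocks followed by at least one letter
without a symbol. Block $0$ has address $0$, and there is a second block with
address $0$. The symbols up to and including that block are $\#$, the initial
configuration on $w$ padded with some number of blanks, and $\#$. Some symbol
contains an accepting state, and none contains a rejecting state.
\item[$C_1$:] Suppose that $p$ marks a letter of some block and $q$ marks the
letter with the same index in the next block. Then these two letters differ in
$a$ exactly if all later letters in the block marked by $p$ contain $a$.
\item[$C_2$:] Suppose that $p$ and $q$ mark the first letters of blocks $i<j$,
that exactly one of the blocks $i+1,\dots,j$ has address $0$, and that block
$j+1$ exists. Then $h_{j+1}=\delta(h_i,h_{i+1},h_{i+2})$, or the addresses of
blocks $i$ and $j$ differ in the bit whose index is the reference in the last
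letter of $\pi'$.
\end{description}

These conditions have formulas of polynomial size. Let $\mathit{sym}$,
$\mathit{first}$, and $\mathit{last}$ be propositional formulas for letters
with a symbol and for the first and last letters of blocks. At the start of a
block, address $0$ is expressed by
$\mathit{zero}=\mathit{first}\land(\neg a_\pi\U(\neg a_\pi\land\mathit{last}))$,
and the referenced address bit is read by $\neg A\U(A\land a_\pi)$. The
formula $\X(\neg\mathit{first}\U(\mathit{first}\land\beta))$ evaluates $\beta$
at the start of the next block. The carry condition in $C_1$ is
$\mathit{last}\lor\X(a_\pi\U(a_\pi\land\mathit{last}))$. The formula
$\neg p_{\pi'}\U(p_{\pi'}\land\beta)$ evaluates $\beta$ at the mark $p$, and
likewise for $q$, so the two marked indices can be compared bit by bit. The
remaining premises concern the relative position of the marks. They are fixed
first-order properties of $p_{\pi'}$, $q_{\pi'}$, $\mathit{sym}$,
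$\mathit{first}$, and $\mathit{zero}$, and hence fixed LTL formulas in these
predicates~\cite{GPSS80,Kam68}. The formula of the reduction is
\[
\varphi=\exists\pi.\forall\pi'.\;
\cut{S\land C_1\land C_2}{\pi}\land\F e_{\pi'}.
\]
Its body is open, and no model contains $\emptyset^\omega$.

Suppose that $M$ accepts, and let $N\in\mathbb N$. Encode a candidate without
errors as a sequence of blocks, where block $i$ has address $i\bmod W$. Let
$t$ consist of these blocks followed by empty letters, with a single $e$ at a
position $N'\geq N$ behind the blocks, and without $p$ and $q$. Then $S$ and
$C_1$ hold for $t$ and every $\pi'$. For $u\in\Sigma^N$, let
$t_u=u\,\emptyset^{N'-N}\sigma_u\,\emptyset^\omega$, where the letter
$\sigma_u$ consists of $e$ and a reference. The reference matters only if the
marks in $u$ satisfy the premise of $C_2$. If the two marked blocks have
different addresses, we choose an index at which they differ. If the addresses
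are equal, then $j-i$ is a multiple of $W$, and the premise gives $j=i+W$. In
that case $C_2$ holds because there is no error. Finally, $C_2$ holds
vacuously when $\pi'$ is $t$ itself. So $\{t\}\cup\{t_u\mid u\in\Sigma^N\}$ is
a model that extends $\Sigma^N$, and $\varphi$ is hyperlive.

Suppose that $M$ rejects. Let $K$ be as in Lemma~\ref{lem:candidate}, and let
$N=2^n(K+W+2)$. Assume that a model extends $\Sigma^N$, and let $t$ be its
witness for $\pi$. Then $t$ satisfies $S$. The model contains a trace for
every placement of the two marks below $N$. Condition $C_1$ is the rule for
binary increment, so every existing block $i\leq K+W+1$ of $t$ has address
$i\bmod W$. Hence the second block with address $0$ is block $W$, and the
symbols of $t$ form a candidate. This candidate has an error at some
$i\leq K$. Take a trace of the model that marks the first letters of blocks
$i$ and $i+W$. The premise of $C_2$ holds, and both alternatives in its
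conclusion fail. This is a contradiction, so $\Sigma^N$ is bad.

Thus $\varphi$ is monitorable exactly if $M$ rejects. The claim follows
because \eexpspace{} is closed under complement.\qed
\end{proof}

\section{The Classification}\label{sec:class}

\paragraph{Unbounded Sequential Model.}
We can now assemble Table~\ref{tab:main}.

\begin{proof}[of Theorem~\ref{thm:main}]
Negation preserves monitorability, dualizes the prefix, and exchanges safety
with guarantee and recurrence with persistence. It therefore suffices to treat
prefixes that begin with $\forall$. The upper bounds are
Theorems~\ref{thm:universal}--\ref{thm:general}.

A lower bound passes to every larger class of bodies. By
Lemma~\ref{lem:basic}, it also passes to every prefix that contains the given
one as a subsequence. After negating the formulas that begin with $\exists$,
Section~\ref{sec:lower} provides the following hard cases.
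\begin{itemize}
\item \pspace: $\forall$ with guarantee bodies (Theorem~\ref{thm:pspace}).
\item \expspace: $\forall$ with persistence bodies, and $\forall\exists$ with
guarantee bodies (Theorem~\ref{thm:expspace}).
\item \eexpspace: $\forall\exists$ with safety bodies
(Theorem~\ref{thm:eexpspace}).
\item $\Sigma^0_1$: $\forall\forall$ with persistence bodies, and
$\forall\exists\exists$ with safety bodies (Theorem~\ref{thm:tiling}).
\item $\Pi^1_1$: $\forall\exists$ with obligation bodies, and
$\forall\exists\forall$ with safety bodies and with guarantee bodies
(Theorem~\ref{thm:pi}).
\end{itemize}
Every prefix that begins with $\forall$ and has at least two alternations
contains $\forall\exists\forall$ as a subsequence. So these cases cover all
entries.\qed
\end{proof}

\paragraph{Parallel and Bounded Sequential Model.}
The definitions of these models in~\cite{FHST18} use the same good and bad
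observations as above, but restrict the size of $V$. We read them with
$U\preceq V$ and the size restriction as requirements on $V$, and for nonempty
$U$. A formula is then monitorable in the \emph{parallel model} with bound
$b\geq1$ if every observation with $b$ elements is extended by a good or bad
observation with $b$ elements. It is monitorable in the \emph{bounded
sequential model} if this holds for all $b\geq1$. Both problems are stated to
be \pspace-complete for arbitrary formulas
in~\cite[Corollaries~2 and~3]{FHST18}.

\begin{corollary}
With these definitions, all $\Pi^1_1$ entries of Table~\ref{tab:main} also
hold in the bounded sequential model, and in the parallel model for every
fixed $b\geq1$.
\end{corollary}
\begin{proof}
Membership follows as in Theorem~\ref{thm:general}, since observations are
finite objects. For each formula of Theorem~\ref{thm:pi}, either every
nonempty observation is bad, or no observation is good or bad. In the first
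case we can take $V=U$, and in the second case no $V$ exists. So all three
notions of monitorability agree on these formulas, also after negation and
after inserting unused quantifiers.\qed
\end{proof}

One can instead let a verdict range only over systems with at most $b$ traces.
The quantifiers then unfold into finite conjunctions and disjunctions. This is
a different problem, and the corollary does not apply to it.

\section{Conclusion}\label{sec:conclusion}

We have classified monitorability of HyperLTL, over infinite traces and in the
unbounded sequential model, by quantifier prefix and temporal class. Absence
of alternation is neither sufficient nor necessary for decidability. Two
universal quantifiers with a persistence body give an undecidable problem,
while the $\forall^+\exists$ fragment with safety bodies and the
$\forall^+\exists^+$ fragment with guarantee bodies are decidable. For
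universal formulas, polynomial space suffices for recurrence bodies.

These results concern the analysis of a specification before it is monitored.
They do not bear on the finite-trace monitoring algorithms and optimizations
of~\cite{FHST18}.

\end{document}
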